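# Realizing Every Admissible Photonic Band Gap Topology in the 230 Space Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bands below a complete gap of a three dimensional photonic crystal form an equivariant vector bundle over the Brillouin zone with its center removed. Transversality dictates the form of this bundle near the center. We prove that this local condition is the only restriction. For each of the 230 space groups, every time-reversal symmetric bundle that satisfies it occurs below a complete gap of a crystal made of vacuum and one lossless, isotropic, nonmagnetic dielectric. The permittivity depends on the bundle and may be very large, and the gap may be narrow.

The main difficulty comes from mirror planes. We show that they impose a material-independent bound on the logarithmic slope of every band, so that arbitrary band models cannot be approximated. We replace approximation by an exact congruence. As an application, if the contrast is unrestricted and the crystal has the full symmetry of its Bravais lattice, the least number of bands below a complete gap is 3 for the five face- and body-centered lattices and 2 for the other nine.

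## 1. Introduction

A photonic crystal (PhC) is a periodic dielectric medium. Its most sought-after property is a complete band gap, an interval of frequencies at which light cannot propagate in any direction. With the rise of topological photonics, the number, symmetry and topology of the bands below the gap have become design goals as well.

We consider three dimensional PhCs with permeability $\mu=1$ and a real scalar permittivity $\varepsilon$, bounded between positive constants and periodic under a lattice $\Lambda$. Their bands $\omega_1(k)\le\omega_2(k)\le\cdots$ are given by the Maxwell Eigenvalue Problem (MEP)

$$\nabla\times\varepsilon^{-1}\nabla\times H=\omega^2H,\qquad \nabla\cdot H=0, \tag{1}$$

with the Bloch condition

$$H(x+\lambda)=e^{ik\cdot\lambda}H(x),\qquad \lambda\in\Lambda. \tag{2}$$

Huang, Li, Li, Lin, Lin and Tian [1], motivated by the search for topological PhCs, gave a fast nullspace free solver for (1) on all 14 Bravais lattices. We ask what such a search can find. Given a space group, which sets of bands can lie below a complete gap?

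Necessary conditions are well developed. Watanabe and Lu [2] bounded the number of bands from below. Christensen, Po, Joannopoulos and Soljačić [3] computed the minimal solutions of the compatibility relations for all 230 space groups, and found six groups in which nodal lines obstruct them. Tight-binding and topological descriptions of transverse bands are given in [4, 5].

Whether a dielectric with allowed data exists has been explored numerically. According to [3], the large search [6], at contrast up to 16, attains the predicted minimum in 31 groups. On the analytical side, Filonov [7] constructed gaps by varying both $\varepsilon$ and $\mu$, and high-contrast spectra are studied in [8, 9]. The realization of abstract energies by high-contrast composites goes back to Camar-Eddine and Seppecher [10]. Milton and Seppecher [11] developed a formal electromagnetic version with magnetic components.

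In this paper we give a necessary and sufficient condition for every space group $G$. The bands below a gap define a $G$-bundle $W$ over the Brillouin zone minus its center $\Gamma$. The modes of nonzero frequency at $\Gamma$ define a representation $V$. Our main result, Theorem 4, is the following.

> A pair $(W,V)$ occurs below a complete gap if and only if $W\cong k^\perp\oplus V$ near $\Gamma$. In that case it occurs for a PhC with symmetry group exactly $G$ whose permittivity takes two values.

Bundles carry time reversal throughout, and no bound is placed on the contrast.

There are two obstacles. First, a dielectric wire that meets a mirror plane meets its own image, so wires cannot be routed freely. Second, any auxiliary resonator that contributes a band below the gap changes $W$, and would destroy all information on the minimal number of bands.

The paper is organized as follows.

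- In Sec. 2 we define admissible pairs and prove necessity.
- In Sec. 3 we show that parallel mirrors at spacing $d$, normal to the third axis, force $|\partial\log\omega_j/\partial k_3|\le d/\sin(k_3d)$ for $0<k_3d<\pi$.
- In Sec. 4 we give a criterion for a gap in terms of the inverse $S_\varepsilon$ of the nullspace free operator.
- In Sec. 5 we represent an admissible pair by a finite-range model $S_0$.
- In Sec. 6 we construct a model $S$ adapted to the mirrors, with $S-1=L^*(S_0-1)L$.
- In Sec. 7 we realize such models by thin dielectric coils.
- In Sec. 8 we prove the main theorem and treat the 14 Bravais lattices.
- Sec. 9 concludes the paper.

We write $\mathbb T=\mathbb R^3/\Lambda^*$ for the Brillouin zone, where $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$, and $|k|$ for the distance to $\Gamma=0$. Norms of Bloch fields are taken over a unit cell. Integrals involving a compactly supported field are taken over $\mathbb R^3$. Inner products are antilinear in the first argument, and self-adjoint operators are identified with their quadratic forms.

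## 2. Space groups, Bloch bundles and admissible pairs

Let $G$ be a space group with translation subgroup $\Lambda$. An element $gx=Qx+t$ acts on magnetic fields by

$$(gH)(x)=\det(Q)\,QH(g^{-1}x).$$

Time reversal acts by complex conjugation. *Equivariant* means commuting with both actions. Sums over $G/\Lambda$ use a fixed set of representatives.

Let $\mathcal L_k$ be the space of locally square integrable fields satisfying (2). Let $\mathcal H_k\subset\mathcal L_k$ be the closed span of the waves $ce^{i\xi\cdot x}$ with $0\ne\xi\in k+\Lambda^*$ and $c\cdot\xi=0$, and let $P_k$ be the orthogonal projection onto it. Thus $\mathcal H_k$ consists of the divergence-free fields, with zero mean if $k=\Gamma$.

For $k\neq\Gamma$ in a small fixed ball about $\Gamma$, let $\Pi_k$ project onto $\{ce^{ik\cdot x}:c\cdot k=0\}$. For all other $k$, both $\Pi_k$ and $|k|^{-2}\Pi_k$ mean $0$. Operators at nearby $k$ are compared in norm after removing the factor $e^{ik\cdot x}$. Inspection of each Fourier mode gives

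$$P_k=\Pi_k+P_\Gamma+O(|k|). \tag{3}$$

Let $A_k$ be the operator on $\mathcal H_k$ with form $\int\varepsilon^{-1}|\nabla\times H|^2$. For $k\ne\Gamma$ its eigenvalues are $\omega_1^2,\omega_2^2,\dots$. At $\Gamma$ we set $\omega_1=\omega_2=0$ and number the eigenvalues of $A_\Gamma$ from $3$. There is a *complete gap above band $M$* if $\max\omega_M<\min\omega_{M+1}$, which forces $M\ge2$.

**Definition 1.** A *$G$-bundle* over an invariant subset of $\mathbb T$ is a continuous complex vector bundle $W$ of finite rank with two structures:

- an action of $G$ by linear maps $W_k\to W_{Qk}$, in which $\lambda\in\Lambda$ acts as $e^{-ik\cdot\lambda}$;
- an antilinear involution $W_k\to W_{-k}$ commuting with this action.

Let $W$ be a $G$-bundle over $\mathbb T\setminus\{\Gamma\}$, and let $V$ be a complexified real representation of $G/\Lambda$, possibly zero. The pair $(W,V)$ is *admissible* if, over some punctured ball about $\Gamma$, $W$ is equivariantly isomorphic to

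$$k^\perp\oplus V=\{(k;c,v):c\in\mathbb C^3,\ c\cdot k=0,\ v\in V\}.$$

Here $g$ sends $(k;c,v)$ to $(Qk;\,e^{-iQk\cdot t}\det(Q)Qc,\,e^{-iQk\cdot t}gv)$, and time reversal sends it to $(-k;\bar c,\bar v)$. This is how the fields $e^{ik\cdot x}(c+v(x))$ transform when $v$ is periodic.

Suppose a $G$-invariant $\varepsilon$ has a complete gap above band $M$. The *type* of the gap is the isomorphism class of $(W,V)$, where $W_k$ is spanned by the first $M$ eigenfields of $A_k$ and $V$ by the first $M-2$ eigenfields of $A_\Gamma$. The next lemma is a precise form of the long-wave behavior used in [2, 3].

**Lemma 1.** *The functions $\omega_j$ are continuous on $\mathbb T$, and the type of a complete gap is admissible.*

*Proof.* Let $R(k)$ be the resolvent at $-1$ of the operator on $\mathcal L_k$ with form $\int\varepsilon^{-1}|\nabla\times H|^2+|\nabla\cdot H|^2$. After removing $e^{ik\cdot x}$, this form is polynomial in $k$ and closed on the fixed space of periodic $H^1$ fields. Hence $R(k)$ is compact and norm continuous.

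The operator $R(k)$ commutes with $P_k$ and equals $(A_k+1)^{-1}$ on $\mathcal H_k$. Also $R(\Gamma)$ is the identity on constants. By (3),

$$R(k)P_k-\big(\Pi_k+R(\Gamma)P_\Gamma\big)\to0\qquad(k\to\Gamma).$$

This proves continuity at $\Gamma$. Elsewhere it follows from the continuity of $P_k$.

Because of the gap, the projection onto $W_k$ differs by $o(1)$ from the projection onto $e^{ik\cdot x}(k^\perp\oplus V)$. For small $k$ it therefore maps the latter space isomorphically and equivariantly onto $W_k$. □

## 3. A constraint imposed by mirror planes

A *mirror* is the fixed plane of a reflection in $G$. Glide planes are not mirrors. Suppose $x_3=0$ is a mirror, with reflection $\Theta$. The mirrors parallel to it are the planes $x_3\in d\mathbb Z$ for some $d>0$. Consequently $2de_3\in\Lambda$, and the third components of lattice vectors lie in $d\mathbb Z$.

The group velocity bounds in [12, 13] compare with a maximal speed of propagation. The following bound compares with the frequency itself and contains no material constant.

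**Theorem 1.** *Let $\varepsilon$ be $G$-invariant, with mirrors as above. Let $k,k'$ differ only in their third components, and suppose $\theta=k_3d$ and $\theta'=k_3'd$ satisfy $0<\theta<\theta'<\pi$. Then for every $j$,*

$$\frac{\tan(\theta/2)}{\tan(\theta'/2)}\le\frac{\omega_j(k')}{\omega_j(k)}\le\frac{\tan(\theta'/2)}{\tan(\theta/2)}. \tag{4}$$

*Proof.* Put $\alpha=\sin\frac{\theta'+\theta}2$ and $\beta=\sin\frac{\theta'-\theta}2$, so that $\alpha>\beta>0$. Let $\nu(x)=n+\frac12$ on the slab $nd<x_3<(n+1)d$. For a function or a 1-form $u$ with Bloch vector $k$, define

$$\mathcal Tu=\alpha e^{i(\theta'-\theta)\nu}u-\beta e^{i(\theta'+\theta)\nu}\Theta^*u,$$

where $\Theta^*$ is the pull-back. Both terms have Bloch vector $k'$.

On $x_3=nd$, the tangential trace of $\Theta^*u$ is $e^{-2in\theta}$ times that of $u$. The jump of the tangential trace of $\mathcal Tu$ is therefore a multiple of

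$$\alpha\sin\tfrac{\theta'-\theta}2-\beta\sin\tfrac{\theta'+\theta}2=0.$$

Thus $\mathcal T$ preserves $H^1$ for functions and $H(\mathrm{curl})$ for fields, and it commutes with the gradient. Exchanging $\theta$ and $\theta'$ gives a map whose products with $\mathcal T$, in either order, equal $\alpha^2-\beta^2$. So $\mathcal T$ is bijective, also on gradients.

By the triangle inequality, $\mathcal T$ changes each of $\|u\|$ and $\|\varepsilon^{-1/2}\nabla\times u\|$ by a factor in $[\alpha-\beta,\alpha+\beta]$. Neither $k$ nor $k'$ is $\Gamma$, so the $\omega_j$ are the min-max values of

$$\|\varepsilon^{-1/2}\nabla\times u\|\big/\inf_\phi\|u-\nabla\phi\|$$

on $H(\mathrm{curl})$ modulo gradients. Since $(\alpha+\beta)/(\alpha-\beta)=\tan(\theta'/2)/\tan(\theta/2)$, we obtain (4). □

Inequality (4) survives rescaling of $\varepsilon$ and passage to limits. In the presence of a mirror, we therefore cannot approximate an arbitrary symmetric band model. We will reproduce only the subspace on which the model lies above a threshold.

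## 4. Nullspace free form of MEP (1) and stability of a gap

Put $S_\varepsilon(k)=A_k^{-1}$. This compact operator is the continuous counterpart of the inverse of the nullspace free matrix of [1]. For $B\in\mathcal H_k$, let $E$ always denote the field in $\mathcal H_k$ with $\nabla\times E=B$. Then

$$\|\nabla E\|=\|B\|,\qquad \|E\|^2\le C\|B\|^2+|k|^{-2}\|\Pi_kB\|^2. \tag{5}$$

Substitute $J=\nabla\times H$ in the variational formula for an inverse. Since $J$ is orthogonal to gradients,

$$\langle B,S_\varepsilon B\rangle=\sup_{J\in\mathcal H_k}\Big(2\operatorname{Re}\langle E,J\rangle-\int\varepsilon^{-1}|J|^2\Big)\le\int\varepsilon|E-\nabla\phi|^2 \tag{6}$$

for every $\phi\in H^1_{\rm loc}$ with Bloch vector $k$.

A *family* is an equivariant collection of bounded operators on the spaces $\mathcal H_k$, $k\in\mathbb T$, that is norm continuous for $k\neq\Gamma$.

**Definition 2.** A self-adjoint family $X$ *represents* $(W,V)$, with constants $C_0,c_0,\kappa>0$, if:

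1. $\|X(k)^{-1}\|\le C_0$ for all $k$;
2. its positive spectral subspaces form a bundle isomorphic to $W$ off $\Gamma$, and a representation isomorphic to $V$ at $\Gamma$;
3. $\Pi_kX(k)^{-1}\Pi_k\ge c_0\Pi_k$ for $0<|k|\le\kappa$.

**Lemma 2.** *Property 2 of an invertible self-adjoint family is preserved (a) along a line segment of invertible self-adjoint families, and (b) under $X\mapsto L^*XL$, where $L$ is an invertible family.*

*Proof.* (a) Let $p_t$ be the positive spectral projection along the segment. The solution of Kato's equation $\dot U=[\dot p_t,p_t]U$, $U(0)=1$, intertwines $p_0$ and $p_t$ [14]. It is equivariant, and continuous for $k\ne\Gamma$.

(b) Let $p$ be the positive projection of $X$. If $pLB=0$, then $\langle B,L^*XLB\rangle\le0$. Hence $pL$ is injective on the positive subspace of $L^*XL$. The same argument for $L^{-1}$ shows that the dimensions agree. □

The third property in Definition 2 keeps the two light-like branches from crossing the gap.

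**Lemma 3.** *Let $S$ be a compact self-adjoint family such that $S-1$ represents an admissible pair $(W,V)$. There is $\delta>0$, depending only on $C_0,c_0,\kappa$, such that every $G$-invariant $\varepsilon$ satisfying*

$$S-\delta\le S_\varepsilon\le S+\delta+\delta|k|^{-2}\Pi_k\qquad\text{for all }k \tag{7}$$

*has a complete gap of type $(W,V)$.*

*Proof.* Let $M=\operatorname{rank}W$ and $R=(S-1)^{-1}$. For $t>0$ and $0<|k|\le\kappa$,

$$(S+t\Pi_k-1)^{-1}=R-R\Pi_k(t^{-1}+\Pi_kR\Pi_k)^{-1}\Pi_kR.$$

The norm of this operator is at most $C_0+C_0^2/c_0=:1/(2\gamma)$. So $S+t\Pi_k$ has no spectrum in $(1-2\gamma,1+2\gamma)$. By continuity in $t$, it has exactly $M$ eigenvalues above $1$.

Choose $\delta(1+\kappa^{-2})\le\gamma$. By the min-max principle, every compact operator between the bounds in (7) has no spectrum in $(1-\gamma,1+\gamma)$. It has $M$ eigenvalues above this interval if $k\neq\Gamma$, and $M-2$ if $k=\Gamma$. This applies to the whole segment from $S$ to $S_\varepsilon$, and Lemma 2(a) finishes the proof. □

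## 5. Finite-range model of an admissible pair

Fix an admissible pair $(W,V)$ with invariant Hermitian metrics. Let $F$ be the open Dirichlet domain of a point with trivial stabilizer. The sets $gF$ are disjoint and convex, meet no mirror, and cover $\mathbb R^3$ up to a null set.

For a real compactly supported field $f$, its Bloch sum $f_k=\sum_\lambda e^{ik\cdot\lambda}f(\cdot-\lambda)$ satisfies $\langle f_k,B\rangle=\int f\cdot B$. If $f$ is divergence-free, then $\int f=0$, and so $f_k\in\mathcal H_k$ for all $k$.

**Lemma 4.** *There is a family $p$ of orthogonal projections whose ranges are isomorphic to $W$ off $\Gamma$ and to $V$ at $\Gamma$, with $p\Pi_k=\Pi_k$ for small $k$. Moreover, there are equivariant self-adjoint finite-rank operators $h_0(k)$ on $\mathcal L_k$, continuous on all of $\mathbb T$, with*

$$P_kh_0P_k=2p,\qquad h_0p=2p.$$

*Proof.* Choose disjoint balls $D',D''\subset F$. Take a real basis $v_i$ of $V$ and orthonormal real divergence-free fields $b_i'\in C_c^\infty(D')$. The map

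$$v\mapsto\sum_i\sum_{g\in G/\Lambda}\langle gv_i,v\rangle\,(gb_i')_\Gamma$$

embeds $V$ equivariantly in $\mathcal H_\Gamma$. We identify $V$ with its image. For $0<|k|<2\kappa_1$, with $\kappa_1$ small, admissibility lets us define

$$\iota_0:W_k\to\mathcal H_k,\qquad \iota_0(c,v)=P_k\big(e^{ik\cdot x}(c+v)\big).$$

By (3), $\|\iota_0(c,v)\|\ge(1-C|k|)\|c+v\|$.

Next choose finitely many continuous sections $\sigma_i$ of $W$ that vanish near $\Gamma$ and span $W_k$ for $|k|\ge\kappa_1$. We may take them invariant under time reversal, because every section is a complex combination of two invariant ones. With orthonormal real divergence-free fields $b_i\in C_c^\infty(D'')$, put

$$\iota_1w=\sum_i\sum_{g\in G/\Lambda}\langle(g\sigma_i)(k),w\rangle\,(gb_i)_k.$$

This map is equivariant, and injective for $|k|\ge\kappa_1$.

The coefficient of $\iota_0(c,v)$ along $(gb_i)_k$ is $\int gb_i\cdot(e^{ik\cdot x}-1)c$. By Bessel's inequality, these coefficients have $\ell^2$ norm at most $C|k||c|$, with $C$ independent of the number of the $b_i$. Hence, for $\kappa_1$ small, the range of $\iota_0$ meets the span of the $(gb_i)_k$ only in $0$.

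Let $\chi$ be a radial cutoff, equal to $1$ for $|k|\le\kappa_1$ and supported in $|k|<2\kappa_1$. Then $\chi\iota_0+\iota_1$ is an equivariant embedding of $W$. Let $p(k)$ project onto its range, and let $p(\Gamma)$ project onto $V$. Near $\Gamma$ the embedding equals $\iota_0$, so $p\Pi_k=\Pi_k$ and $p(k)=\Pi_k+p(\Gamma)+O(|k|)$.

Finally let $\Pi_k^\parallel$ project onto the longitudinal wave $ke^{ik\cdot x}$, and put $h_0=2p+2\chi\Pi_k^\parallel$. As $k\to\Gamma$, this converges to twice the projection onto $\mathbb C^3\oplus V$, which we take as $h_0(\Gamma)$. □

For real compactly supported fields $\xi,\xi'$ define the quadratic form

$$[\xi,\xi'](B)=\sum_{g\in G/\Lambda}\operatorname{Re}\Big(\overline{\textstyle\int g\xi\cdot B}\ \textstyle\int g\xi'\cdot B\Big),\qquad[\xi]=[\xi,\xi].$$

The bracket is symmetric and bilinear, and $[g\xi,g\xi']=[\xi,\xi']$. We call $[\xi]$ a *square*.

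Let $m_1,m_2,\ldots\in C_c^\infty(F)$ be a real orthonormal basis of $L^2(F)^3$. The fields $(gm_i)_k$ form an orthonormal basis of $\mathcal L_k$, so $Y_n=\sum_{i\le n}[m_i]$ is a projection on $\mathcal L_k$. By Dini's theorem,

$$\sup_k\|(1-Y_n)h_0\|\to0\qquad(n\to\infty). \tag{8}$$

Fix $n$ large. Approximate the matrix of $Y_nh_0Y_n$ by a Hermitian trigonometric polynomial in $k$, and average over $G/\Lambda$ and time reversal. The result is a finite real combination $h$ of brackets $[gm_i,g'm_j]$, $i,j\le n$, with $\sup_k\|h-h_0\|\le1/8$.

From now on all forms are restricted to $\mathcal H_k$.

**Lemma 5.** *Let $0<s<1$. For all sufficiently large $n'\ge n$, the family*

$$S_0=(1-s)Y_{n'}+sh \tag{9}$$

*has the property that $S_0-1$ represents $(W,V)$.*

*Proof.* We have $S_0-1=s(h-1-K)$, where $K=\frac{1-s}sP_k(1-Y_{n'})P_k\ge0$. By (8) and $h_0p=2p$, we have $\|Kp\|\le1/16$ for large $n'$, uniformly in $k$. Then $h-1-K$ is within $1/4$ of

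$$X=p-(1-p)(1+K)(1-p).$$

This family has $\|X^{-1}\|\le1$ and positive projection $p$. It satisfies $\Pi_kX^{-1}\Pi_k=\Pi_k$ for small $k$. A perturbation of norm at most $1/4$ changes the inverse by at most $1/3$. Now apply Lemma 2(a). □

It is essential that $s$ may be chosen after $h$, and as small as we wish.

## 6. Carrying the couplings through the mirrors

The components of the complement of all mirrors are called *chambers*. They are open and convex. If $G$ has no mirror, the only chamber is $\mathbb R^3$.

A *wall ball* is an open ball $D$, centered on the mirror of a reflection $\Theta\in G$, such that $gD\cap D=\emptyset$ for $g\notin\{1,\Theta\}$. We write $D^+$ for a chosen open half of it. Every sufficiently small ball about a generic point of a mirror is a wall ball.

A real field $v$ is *elementary* if it is of one of two kinds:

- **(a)** $v$ is smooth and compactly supported in one chamber;
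- **(b)** $v=u-\Theta u$, with $u\in C_c^\infty(D^+)$ for a wall ball $D$.

Sec. 7 realizes all finite sums of squares of elementary fields. Our task here is to replace $S_0$ by such a sum.

For a compactly supported field $J\in L^2$ let

$$\|J\|_*=\sup\Big\{\Big|\int J\cdot U\Big|:U\in C_c^\infty(\mathbb R^3),\ \|\nabla U\|_{L^2(\mathbb R^3)}\le1\Big\}.$$

Then $\|J\|_*^2$ is the Coulomb energy of $J$. Also $\|\nabla\times v\|_*=\|Pv\|_{L^2}$, where $P$ projects onto the divergence-free fields on $\mathbb R^3$.

Suppose $J$ is divergence-free and supported in a fixed ball. Since $\int J=0$, we may subtract a constant from $E$ and then cut it off. Poincaré's inequality and (5) give, uniformly in $k$,

$$\Big|\int J\cdot E\Big|\le C\|J\|_*\|B\|. \tag{10}$$

As $\int v\cdot B=\int(\nabla\times v)\cdot E$, it follows that for $v,v'$ supported in a fixed ball,

$$\big\|[v]-[v']\big\|\le C\|P(v-v')\|\,\big(\|Pv\|+\|Pv'\|\big). \tag{11}$$

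Fields of kind (b) provide odd couplings across a mirror. Even couplings will come from *wall orbitals*. These are real divergence-free fields $w\in C_c^\infty(D)$ with $\Theta w=w$ and $\|w\|=1$.

**Lemma 6.** *For every wall ball $D$ and every $\rho>0$, there are a wall orbital $w$ in $D$ and a real field $w^+\in C_c^\infty(D^+)$ with $\|Pw^+-w\|\le\rho$.*

*Proof.* Take a real $\psi\in C_c^\infty(\mathbb R^3)$ that is even under $\Theta$ and not identically zero on the mirror. Let $m$ equal $\nabla\psi$ on the side of $D^+$ and $0$ on the other side. Then $m-\Theta m=\nabla\psi$, so $\Theta Pm=Pm$. The curl of $m$ is a nonzero surface current, so we may normalize $\|Pm\|=1$.

Approximate $m$ in $L^2$ by a smooth field $w^+$ compactly supported in the open half-space. Approximate $Pm$ by a smooth compactly supported divergence-free field, and symmetrize and normalize it to obtain $w$. A unitary dilation about the center of $D$ commutes with $P$ and $\Theta$, and moves both supports into $D$. □

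We now add finitely many *auxiliary orbitals* $y_1,\dots,y_q$. These are real, smooth, divergence-free fields of norm one, supported in wall balls, such that distinct members of $\{gy_j\}$ have disjoint supports. Each $y_j$ either is supported in half of a wall ball or is a wall orbital. Let $o_j$, equal to $1$ or $2$ respectively, be the order of its stabilizer.

The fields $gm_i$ and $gy_j$ are all called *orbitals*. An orbital *belongs* to the chamber containing its support, and a wall orbital $y_j$ belongs to the chamber containing its $D^+$. A *local term* is a real multiple of $[\alpha,\beta]$, where the orbitals $\alpha,\beta$ belong to one chamber.

**Lemma 7.** *There are auxiliary orbitals $y_j$, and real combinations $\zeta_j$ of the $gm_i$ with $i\le n$ and the $gy_l$ with $l<j$, such that*

$$\tilde h=h-\sum_{j=1}^q[y_j-\zeta_j] \tag{12}$$

*is a sum of local terms and of squares of fields of kind (b). If $y_j$ is a wall orbital, then $\zeta_j$ is invariant under the same reflection. The wall balls may be arbitrarily small, and the coefficients do not depend on the shapes of the $y_j$.*

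*Proof.* Consider a term $2[\xi,\xi']$ of $h$, where $\xi,\xi'$ are multiples of orbitals in different chambers. For a new orbital $y$,

$$2[\xi,\xi']-[y-\xi-\xi']=2[\xi,y]+2[y,\xi']-[y]-[\xi]-[\xi']. \tag{13}$$

This is an exact version of the subdivision gadget of Oliveira and Terhal [15].

A generic segment between the two chambers crosses mirrors $\Theta_1,\dots,\Theta_l$ one at a time. At the $i$th crossing choose a new wall ball, with $D^+$ on the side from which the segment arrives. Choose two new orbitals $a_i,b_i$ in $D^+$. Repeated use of (13) replaces $2[\xi,\xi']$ by local terms and the brackets of consecutive members of the chain

$$\xi,\ a_1,\ \Theta_1b_1,\ a_2,\ \Theta_2b_2,\ \dots,\ a_l,\ \Theta_lb_l,\ \xi'.$$

Only the terms $2[a_i,\Theta_ib_i]$ are not local.

Drop the index and put $e=(a+b)/2$, $u=(a-b)/2$. Since $[a,\Theta b]=[b,\Theta a]$,

$$2[a,\Theta b]=[e+\Theta e]+[u-\Theta u]-[a]-[b].$$

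Add a wall orbital $w$ in a smaller concentric ball that misses the supports of $a$ and $b$. Since $[w,\Theta e]=[w,e]$,

$$2[a,\Theta b]-[w-e-\Theta e]=[u-\Theta u]+2[w,a+b]-[w]-[a]-[b]. \tag{14}$$

The right side has the required form. Treat every nonlocal term of $h$ in this way, using wall balls with disjoint $G$-orbits. □

Every square inserted in (12) has a negative sign. This is why the auxiliary orbitals create no band below the gap.

**Theorem 2.** *For every admissible pair $(W,V)$ there are a finite sum $S'$ of squares of elementary fields and a number $\delta'>0$ with the following property. Every $G$-invariant $\varepsilon$ that satisfies (7), with $S',\delta'$ in place of $S,\delta$, has a complete gap of type $(W,V)$.*

*Proof.* Let $Z=\sum_j[y_j]/o_j$. This is the orthogonal projection onto the span of the Bloch sums of the auxiliary orbitals. Define

$$S=(1-s)Y_{n'}+Z+s\tilde h=S_0+Z-s\sum_j[y_j-\zeta_j]. \tag{15}$$

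**Part I. Choice of parameters.** Rewrite each local term of $\tilde h$ by means of

$$\pm2[\alpha,\beta]=[\alpha\pm\beta]-[\alpha]-[\beta].$$

For $s\le1/2$, the square of each orbital occurs in $(1-s)Y_{n'}+Z$ with coefficient at least $1/2$. Fix $s$ so small that these squares absorb all negative terms of $s\tilde h$. This choice depends only on the coefficients in Lemma 7.

Then $S$ is a sum of squares of fields of kind (b) and of combinations of orbitals belonging to one chamber. Next fix $n'$ by Lemma 5. Finally take the wall balls so small that they miss the supports of all $gm_i$ with $i\le n'$. Thus $S_0Z=0$.

**Part II. The congruence.** Define the family

$$LB=(1-Z)B+\sum_j\sqrt{s/o_j}\sum_{g\in G/\Lambda}\Big(\int g(y_j-\zeta_j)\cdot B\Big)(gy_j)_k.$$

Since $\zeta_j$ is fixed by the stabilizer of $y_j$, we have $\|ZLB\|^2=s\sum_j[y_j-\zeta_j](B)$. With $B'=(1-Z)B$, equation (15) gives

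$$\langle B,(S-1)B\rangle=\langle B',(S_0-1)B'\rangle-\|ZLB\|^2.$$

Because $S_0Z=0$, this says that

$$S-1=L^*(S_0-1)L. \tag{16}$$

Decompose $\mathcal H_k$ into $\ker Z$ followed by the spans of the orbits of $y_1,\dots,y_q$. In this decomposition $L$ is block triangular, with diagonal blocks $1,\sqrt{so_1},\dots,\sqrt{so_q}$. So $L$ and $L^{-1}$ are bounded uniformly in $k$. Lemmas 5 and 2(b) now give properties 1 and 2 of Definition 2 for $S-1$.

The range of $L^{-1}-1$ lies in that of $Z$. Also $\|Z\Pi_k\|\le C|k|$, because the $y_j$ have integral zero. Hence $(L^{-1})^*\Pi_k=\Pi_k+O(|k|)$, and property 3 follows from (16) and Lemma 5.

Therefore $S-1$ represents $(W,V)$. Its constants do not depend on which wall orbitals are used in the chosen balls.

**Part III. Removal of the wall orbitals.** Take $\delta$ from Lemma 3. Only now choose the wall orbitals, by Lemma 6. Replace each $w$ by $w^+$ in the sum of squares from Part I. This gives a sum $S'$ of squares of elementary fields. By (11), $\|S'-S\|\le C\rho\le\delta/2$ for small $\rho$. Take $\delta'=\delta/2$. □

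## 7. Realization by dielectric coils

A thin closed tube of high permittivity responds essentially to one number, the magnetic flux through it. We approximate a given current by a single long closed curve. The representation of divergence-free fields by curves goes back to Smirnov [16]. Here the curve must also keep a quantitative distance from itself and from its images under $G$.

**Theorem 3.** *Let $S'=\sum_i[v_i]$ be a finite sum of squares of elementary fields, and let $\delta'>0$. There are numbers $\tau>\eta>0$ and a locally finite union $\Omega$ of disjoint solid tori, with symmetry group exactly $G$, such that*

$$\varepsilon=\tau\ \text{ on }\Omega,\qquad\varepsilon=\eta\ \text{ elsewhere}$$

*satisfies (7) with $S',\delta'$ in place of $S,\delta$.*

*Proof.* By appending the zero field, we may assume that $v_1$ is of kind (a). We construct one coil for each $v_i$, independently, and omit the index $i$ when possible.

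**Part I. A random polygon.** Put $J=\nabla\times v$ in case (a), and $J=\sqrt2\,\nabla\times u$ in case (b). Choose a compact convex polytope $K$ in the chamber, respectively in $D^+$, whose interior contains $\operatorname{supp}J$. For an even mollifier $\psi$ of small support, let

$$a(x,y)=\tfrac12\big(J(x)+J(y)\big)\cdot\nabla\psi(x-y).$$

This function is antisymmetric and supported in $K\times K$. It satisfies $\int a(x,y)\,dy=0$, because $\nabla\cdot J=0$.

The superposition, with weight $a$, of the unit currents along the segments from $x$ to $y$ is the field

$$J_\psi(x)=-\frac12\int_0^1\!\!\int\big(J(x-tz)+J(x+(1-t)z)\big)\cdot\nabla\psi(z)\ z\,dz\,dt.$$

Since $-\int z_j\partial_l\psi=\delta_{jl}$, we have $J_\psi\to J$ uniformly as the mollifier shrinks, and hence in $\|\cdot\|_*$. Fix $\psi$ so that $\|J_\psi-J\|_*$ is as small as needed in (19) below.

Fix $\vartheta>0$ such that $|K|^{-2}+\vartheta a$ is a probability density on $K\times K$. Both its marginals are uniform. Draw $N$ independent pairs $(x_j,y_j)$ from it. Form the closed polygon with vertices

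$$x_1,y_1,\dots,x_N,y_N\qquad\text{in case (a)},$$
$$x_1,y_1,\dots,x_N,y_N,\Theta y_N,\Theta x_N,\dots,\Theta y_1,\Theta x_1\qquad\text{in case (b)}.$$

The second polygon is $\Theta$-invariant. Constants denoted $c$ or $C$ below are independent of $N$.

**Part II. The tubes.** By Lemma 8 in Appendix A, there is $b\ge1$ such that the following holds for $d=N^{-b}$ with probability tending to $1$. In the $G$-orbit of all the polygons, any two sides that are neither equal nor adjacent are at distance at least $d$.

On this event each side has length at least $d$, since its two neighbors are not adjacent. Each angle is at least $cd$, since the far end of the shorter side is at distance at least $d$ from the longer one.

Round each corner by the circular arc tangent to both sides at distance $d/4$ from the vertex. The arc has radius at least $cd^2$ and length at most $d/2$. Two points of the rounded curves that are closer than $d/2$ lie on one planar piece, consisting of an arc and its two tangent segments. Hence tubes of radius $o(d^2)$ around these curves are embedded and have disjoint closures.

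Let $\ell_i$ be the length of the $i$th curve. By the law of large numbers, $\ell_i/N$ tends in probability to a constant $\bar\ell_i>0$. Define $\tau$ and the radii $r_i$ by

$$\tau=\frac1{Nd^8},\qquad\tau\pi r_i^2=\frac{\bar\ell_i}{\vartheta_i^2N}. \tag{17}$$

Thus $r_i$ is a fixed multiple of $d^4$. Let $\Omega$ be the union of the tubes and their $G$-images.

On a tube $T$ let $\mathbf t$ be the unit tangent of the core curve, extended constantly over normal discs. Put $j_T=\mathbf t/(\pi r^2)$ on $T$ and $j_T=0$ elsewhere. By Lemma 9 in Appendix B, $j_T$ is divergence-free and $\|j_T\|^2=\ell/(\pi r^2)$.

**Part III. Convergence of the currents.** Consider a field of modulus $1/(\pi r^2)$ on the tube around a segment, or around one of our arcs, of length $l\le C$. Its mass is $l$. Its mass in a ball of radius $R$ is at most $C\min(R,R^3/r^2)$, so its Newtonian potential is at most $C\log(1/r)$. Its Coulomb energy is therefore at most

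$$Cl\log(1/r). \tag{18}$$

Let $j_{xy}$ be the uniform unit current in the cylinder of radius $r$ around the segment from $x$ to $y$. By (18), $j_T$ differs from the sum of the $j_{xy}$ over the sides of its polygon by at most $CN(d\log(1/r))^{1/2}=o(N)$ in $\|\cdot\|_*$.

Each term of this sum is independent of all but a bounded number of the others. By (18), the variance of the sum in the Hilbert norm $\|\cdot\|_*$ is $O(N\log N)$.

A side from $y_j$ to $x_{j+1}$ has mean current zero, since its endpoints are independent and identically distributed. A side from $x_j$ to $y_j$ has mean current $\vartheta\iint a\,j_{xy}\,dx\,dy$. This is within $Cr$ of $\vartheta J_\psi$ in $\|\cdot\|_*$. To see this, fix $y-x$, integrate in $x$, and use $\|U(\cdot+z)-U\|\le r\|\nabla U\|$ for $|z|\le r$. The two sides that cross the mirror in case (b) contribute $O(\sqrt{\log N})$.

Together with (17), this shows that, in probability and in $\|\cdot\|_*$,

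$$\Big(\frac{\tau\pi r^2}{\ell}\Big)^{1/2}j_T\ \longrightarrow\ \begin{cases}J_\psi&\text{in case (a)},\\ J_\psi-\Theta_*J_\psi&\text{in case (b)},\end{cases}$$

where $\Theta_*$ is the action on currents. These limits are close to $\nabla\times v$ and to $\sqrt2\,\nabla\times v$, respectively. In case (b), a sum over $G/\Lambda$ counts each tube twice, which accounts for the factor $\sqrt2$.

By (10), for every large $N$ there is therefore, with positive probability, an outcome for which

$$q(B):=\sum_{T\bmod\Lambda}\frac{\tau\pi r_T^2}{\ell_T}\Big|\int j_T\cdot E\Big|^2\quad\text{satisfies}\quad\big|q(B)-\langle B,S'B\rangle\big|\le\frac{\delta'}2\|B\|^2 \tag{19}$$

for all $k$ and all $B\in\mathcal H_k$.

**Part IV. The bounds on $S_\varepsilon$.** In the supremum in (6), use linear combinations of the Bloch sums of the $j_T$. Their supports are disjoint, and optimization gives $\langle B,S_\varepsilon B\rangle\ge q(B)$.

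For the upper bound, let $\phi_T$ be the minimizer of $\int_T|E-\nabla\phi|^2$ with mean zero. By Hölder's and Sobolev's inequalities,

$$\|E\|^2_{L^2(T)}\le C(Nr^2)^{2/3}\|E\|_{H^1}^2.$$

Lemma 9 and (17) then give

$$\tau\sum_{T\bmod\Lambda}\int_T|E-\nabla\phi_T|^2\le q(B)+\frac CN\big(1+d^{-4}(Nd^8)^{2/3}\big)\|E\|_{H^1}^2\le q(B)+\frac CN\|E\|^2_{H^1}.$$

The tubes are Lipschitz domains with disjoint closures, and $\|\nabla\phi_T\|_{L^2(T)}\le\|E\|_{L^2(T)}$. Extend each $\phi_T$ to a function supported in a small neighborhood of $T$, and form the Bloch sum. We obtain a function $\phi$ with $\|\nabla\phi\|\le C_N\|E\|$, where $C_N$ is independent of $k$ and $\eta$. By (6),

$$\langle B,S_\varepsilon B\rangle\le q(B)+\Big(\frac CN+\eta(1+C_N)^2\Big)\|E\|_{H^1}^2.$$

Take $N$ large and then $\eta$ small. With (5) and (19), this proves (7).

**Part V. The symmetry group.** Almost surely, the straight pieces of the first core curve have lengths different from each other and from those in the other coils, and their midpoints are not coplanar. An isometry preserving $\Omega$ permutes the core curves. After composition with an element of $G$, it preserves the first curve and hence fixes all these midpoints. The composition is therefore the identity. □

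## 8. Complete gaps for 230 space groups and fourteen Bravais lattices

**Theorem 4.** *Let $G$ be any three dimensional space group. Let $W$ be a $G$-bundle of rank $M$ over $\mathbb T\setminus\{\Gamma\}$, and let $V$ be a complexified real representation of $G/\Lambda$. The following are equivalent.*

1. *The pair $(W,V)$ is admissible.*
2. *Some $G$-invariant scalar permittivity, bounded between positive constants, has a complete gap above band $M$ of type $(W,V)$.*
3. *The same holds for a permittivity with symmetry group exactly $G$ that equals a constant greater than $1$ on a union of disjoint solid tori, and equals $1$ elsewhere.*

*Proof.* Statement 3 implies 2, and 2 implies 1 by Lemma 1. Assume 1. Theorems 2 and 3 give a two-valued permittivity with a complete gap of type $(W,V)$. Dividing it by $\eta$ multiplies all frequencies by one constant and leaves the eigenfields unchanged. □

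In particular, the least number $m(G)$ of bands below a complete gap, taken over all $G$-invariant permittivities of any contrast, is the least rank of an admissible pair.

We now compute it for the lattices considered in [1]. For symmorphic groups, the values 2 and 3 were obtained from compatibility relations in [3], and the lower bounds below are arguments of the kind used in [2, 3]. The new point is that the values are attained by dielectrics.

**Theorem 5.** *Every symmorphic space group has $m(G)\le3$. If $G$ is the full symmetry group of a Bravais lattice, then $m(G)$ is as follows.*

| Bravais lattices | $m(G)$ |
|---|---|
| triclinic; primitive and base-centered monoclinic; primitive and base-centered orthorhombic; primitive tetragonal; rhombohedral; hexagonal; simple cubic | 2 |
| face- and body-centered orthorhombic; body-centered tetragonal; face- and body-centered cubic | 3 |

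*Proof.* Choose the origin so that $t\in\Lambda$ for all elements $gx=Qx+t$ of $G$.

**Part I. Rank 3.** Let $W_k=\mathbb C^3$, with $g$ acting as $e^{-iQk\cdot t}\det(Q)Q$. Let $V$ be the representation $\det Q$. Near $\Gamma$, the map $(c,v)\mapsto c+ivk/|k|$ is an equivariant isomorphism $k^\perp\oplus V\to W$. By Theorem 4, $m(G)\le3$.

**Part II. Rank 2.** Each lattice in the first row, except the hexagonal one, has a basis $a_1,a_2,a_3$ that the point group permutes up to sign. Consider the $G$-bundle of Bloch currents on the edges from $\lambda$ to $\lambda+a_j$. Write such a current as $u_je^{ik\cdot(\lambda+a_j/2)}$. Its outflow at the origin is

$$\partial u=2i\sum_j\sin(k\cdot a_j/2)\,u_j.$$

This functional is nonzero for $k\ne\Gamma$, so $W=\ker\partial$ has rank 2. Near $\Gamma$ put $c=\sum_ju_ja_j$. Then $\partial u=ik\cdot c+O(|k|^3|c|)$, so $u\mapsto ik\times c$ is an equivariant isomorphism $W\to k^\perp$. Thus $(W,0)$ is admissible.

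For the hexagonal lattice, keep the vertical edge $a_3$ and replace the horizontal edges by a rank 2 bundle over the torus of horizontal wave vectors $k_\parallel$. For $k_\parallel\ne0$, its fiber has coordinates $(f,f')$, which transform as a scalar and a pseudoscalar of the horizontal plane. Near $k_\parallel=0$, its fiber consists of horizontal vectors $c_\parallel$. The two descriptions are glued equivariantly by

$$f=ik_\parallel\cdot c_\parallel/|k_\parallel|,\qquad f'=ik_\parallel\wedge c_\parallel/|k_\parallel|.$$

Put $\partial u=|k_\parallel|f+2i\sin(k\cdot a_3/2)u_3$, where $|k_\parallel|$ is the distance to $0$ in that torus. This functional is continuous and equivariant, and it vanishes only at $\Gamma$. The previous argument applies with $c=c_\parallel+u_3a_3$.

**Part III. Lower bounds.** The groups in the second row contain the three coordinate reflections $\Theta_1,\Theta_2,\Theta_3$. Scale the axes so that $\Lambda^*$ consists of the integer vectors with even coordinate sum in the body-centered case, and of those with all coordinates of equal parity in the face-centered case.

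Suppose $W$ is admissible of rank 2, and let $\{i,j,l\}=\{1,2,3\}$. On the $i$th axis near $\Gamma$ we have $W\cong k^\perp$. By continuity along the axis,

$$\Theta_j\Theta_l=-1,\qquad\operatorname{tr}\Theta_j=0\qquad\text{on }W_{e_i}. \tag{20}$$

In the body-centered case, $e_1,e_2,e_3$ are the same point of $\mathbb T$. The three rotations $\Theta_j\Theta_l$ all act there as $-1$, although their product is the identity. This is impossible.

In the face-centered case, the segment from $e_i$ to $e_i+e_l\equiv e_j$ avoids $\Gamma$ and is fixed pointwise in $\mathbb T$ by $\Theta_i$ and $\Theta_j$. Traces are constant along it. Hence $\Theta_i$ is also traceless on $W_{e_i}$, and the numbers $t_{ij}=\operatorname{tr}(\Theta_i\Theta_j|W_{e_i})$ satisfy $t_{ij}=t_{ji}$. By (20), $t_{ij}=-t_{il}$. Therefore

$$t_{12}=-t_{13}=t_{32}=-t_{21},$$

so $t_{12}=0$. But two commuting traceless involutions of $\mathbb C^2$ agree up to sign, which gives $t_{12}=\pm2$. This is again impossible. □

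## 9. Conclusion

For lossless, nonmagnetic PhCs with scalar permittivity of unrestricted contrast, we have characterized the types of complete gaps in all 230 space groups. Transversality at $\Gamma$ is the only condition on an equivariant bundle, and one isotropic dielectric in vacuum suffices. Mirrors restrict the shapes of the bands through (4), yet they exclude no admissible type. For example, a crystal with full face-centered cubic symmetry can have a complete gap between bands 3 and 4, and cannot have a lower one.

The construction gives no practical bound on the contrast or on the width of the gap. It also leaves a purely topological task, which we have completed only for the fourteen lattice groups: to decide, group by group, whether the minimal symmetry data of [3] are carried by a bundle.

## Appendix A. Separation of the random polygons

**Lemma 8.** *For the polygons of Sec. 7 there is $b\ge1$ with the following property. With probability tending to $1$, any two sides in their $G$-orbit that are neither equal nor adjacent are at distance at least $N^{-b}$.*

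*Proof.* It suffices to compare a side $\sigma$ of one of the polygons with $g\sigma'$, where $\sigma'$ is also such a side. Only finitely many $g$ matter, independently of $N$. The pair depends on at most four random points, whose joint density is bounded independently of $N$. We first show that the two sides meet only for a Lebesgue null set of these points.

Suppose the sides depend on disjoint sets of points, and fix $\sigma'$. If $\sigma$ joins $x$ to $y$, then almost every $x$ lies off $g\sigma'$, and an intersection then confines $y$ to a plane. If $\sigma$ joins $y$ to $\Theta y$, an intersection again confines $y$ to a plane.

Now suppose they share a random point. In case (b), sides that are neither equal nor adjacent then lie in disjoint balls or in opposite open half-balls. In case (a) we have $g\ne1$, and there are two possibilities.

- Let $\sigma$ join $x$ to $y$, and let $\sigma'$ join $x$ to another point $z$. For almost all $(x,z)$, we have $g^{-1}x\ne x$ and $z$ is off the line through these two points. Then $x\notin g\sigma'$, and an intersection confines $y$ to a plane.
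- Let $\sigma=\sigma'$ join $x$ to $y$. If $g$ is a reflection, its mirror separates $\sigma$ from $g\sigma$. Otherwise the fixed set of $g$ has dimension at most one. An intersection means that $z=(1-t)x+ty$ and $gz=(1-t')x+t'y$ for some $z,t,t'$. If $t=t'$, then $\sigma$ meets the fixed set, which happens for a null set of $(x,y)$. If $t\ne t'$, then $(x,y)\in\mathbb R^6$ is a smooth function of $(z,t,t')\in\mathbb R^5$, and so lies in a null set.

The distance $f$ between the two sides is a continuous semialgebraic function on a product of polytopes. Its zero set is null, so it lies in the zero set of a nonzero polynomial $q$.

Łojasiewicz's inequality [17, Cor. 2.6.7] states that if $f,q$ are continuous and semialgebraic on a compact semialgebraic set, and $q$ vanishes wherever $f$ does, then $|q|^m\le C|f|$ for some $m$ and $C$. On a bounded set, the measure of $\{|q|\le t\}$ is at most a constant times a positive power of $t$ [18]. Hence

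$$\Pr(f<d)\le Cd^{\alpha}\qquad\text{for some }\alpha>0.$$

Only finitely many functions $f$ occur, independently of $N$, and there are $O(N^2)$ pairs of sides. Any $b>\max(1,2/\alpha)$ works, with $\alpha$ the least of the exponents. □

## Appendix B. Energy of a thin tube

**Lemma 9.** *Let $\gamma$ be a closed $C^1$ curve of length $\ell$, made of segments and of circular arcs of radius at least $R$. Let $T$ be an embedded normal tube around it, of radius $r\le R/2$. Then $|T|=\pi r^2\ell$, the current $j_T$ is divergence-free on $\mathbb R^3$, and for $E\in H^1(T)^3$,*

$$\min_\phi\int_T|E-\nabla\phi|^2\le\frac{\pi r^2}\ell\Big|\int j_T\cdot E\Big|^2+Cr^2\int_T\big(|\nabla E|^2+R^{-2}|E|^2\big),$$

*where $C$ is an absolute constant.*

*Proof.* Use arclength $s$ and a parallel normal frame $n_1,n_2$. Write points of $T$ as $\gamma(s)+U$, with $U=u_1n_1+u_2n_2$ and $|u|<r$. Then

$$\partial_s(\gamma+U)=w\,\mathbf t,\qquad w=1-\mathbf t'\cdot U,\qquad|w-1|\le r/R.$$

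The volume element is $w\,ds\,du$, which gives the volume. After one circuit the frame returns rotated, and this does not affect integrals over discs. Hence, for every $\phi\in H^1(T)$,

$$\int_T\mathbf t\cdot\nabla\phi=\iint\partial_s\phi\,ds\,du=0. \tag{21}$$

In particular $\nabla\cdot j_T=0$.

Let $e(s)$ be the mean of $E$ over the normal disc at $s$, and let $c$ be the mean of $e\cdot\mathbf t$ along $\gamma$. Define

$$\phi=\int_0^s(e\cdot\mathbf t-c)\,ds'+e(s)\cdot U.$$

This function is single valued on $T$. Since $\partial_sU=(w-1)\mathbf t$, we have $\nabla\phi=e+w^{-1}(e'\cdot U-c)\mathbf t$. Therefore

$$E-\nabla\phi=c\,\mathbf t+\varrho,\qquad\varrho=(E-e)+c(w^{-1}-1)\mathbf t-w^{-1}(e'\cdot U)\mathbf t.$$

Poincaré's inequality on discs bounds the first term of $\varrho$ in $L^2(T)$ by $Cr\|\nabla E\|$. The Cauchy–Schwarz inequality bounds the second by $C(r/R)\|E\|$. Since $e'$ is the disc mean of $w(\mathbf t\cdot\nabla)E$, the third is bounded by $Cr\|\nabla E\|$.

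By (21), the component of $E-\nabla\phi$ along $\mathbf t$ in $L^2(T)$ has squared norm

$$\frac1{|T|}\Big|\int_TE\cdot\mathbf t\Big|^2=\frac{\pi r^2}\ell\Big|\int j_T\cdot E\Big|^2.$$

The orthogonal component has norm at most $\|\varrho\|$. □
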